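# Plateau Length beyond a Finite Second Moment: How Small Eigenvalues Delay Specialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network often stalls on a plateau before its hidden units specialize. Numerical work indicates that this plateau shortens as the second moment $\mu_2$ of the input covariance eigenvalues grows. For many power-law spectra, however, $\mu_2$ diverges with the input dimension $N$. We determine what then remains of the plateau. Our setting is gradient flow for an erf soft committee machine with Gaussian inputs, a teacher of the same width whose units are orthogonal and balanced in every eigenspace, and random initial weights of size $N^{-\kappa}$, $\kappa>2$. For convergent spectra satisfying a tail condition, we prove a formula for the plateau length. The length is proportional to $\log N/\mu_2$ when the limiting second moment is finite. Otherwise it is $o(\log N)$, but at least of order $\log\log N$. For eigenvalues $\lambda_l\propto l^{-\alpha}$ it is of order $\log N$, $\sqrt{\log N}$ or $\log\log N$ according as $\alpha<1/2$, $\alpha=1/2$ or $1/2<\alpha<1$. In the last two cases, dispersing the eigenvalues further at fixed mean can *lengthen* the plateau by an unbounded factor.

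## 1 Introduction

### 1.1 Plateaus and the input spectrum

The hidden units of a two-layer network are interchangeable. Early in learning they tend to fit the same average feature, and the loss stays nearly constant until their small differences have been amplified. For white inputs this takes a time of order $\log N$ (Saad and Solla, 1995; Biehl et al., 1996).

Yoshida and Okada (2019) extended the order parameter equations to a general input covariance. Solving them numerically for two distinct eigenvalues with fixed mean, they found that the plateau becomes shorter as the second moment $\mu_2$ increases. They proposed dispersion of the eigenvalues as one reason why plateaus are rarely noticed in practice.

### 1.2 What is left of the plateau when $\mu_2$ diverges?

Take $\lambda_l\propto l^{-\alpha}$ with fixed mean. Then $\mu_2\to\infty$ as soon as $\alpha\ge1/2$, and the unstable eigenvalue at the plateau diverges too. Linearization at the plateau therefore suggests that the plateau vanishes.

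We show that it does not. The network approaches the plateau only gradually. Its remaining distance acts as a damping term, which prevents the largest eigenvalues from contributing to specialization. The speed at which this damping fades is set by the *smallest* eigenvalues.

Under the assumptions of Section 2 (gradient flow, erf units, a matched orthogonal teacher, small initial weights, and a convergent spectrum with a tail condition), our contributions are as follows.

- We express the plateau length through a single deterministic trajectory, for every fixed width $K\ge2$ (Theorem 1).
- We prove that the length is of order $\log N$ exactly when the limiting second moment is finite, and that it is never of smaller order than $\log\log N$ (Corollaries 1 and 2).
- We evaluate the length for a two-parameter family of power laws. The same mean-preserving spread shortens the plateau if $\alpha<1/2$ and lengthens it by an unbounded factor if $1/2\le\alpha<1$ (Theorem 2).

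### 1.3 Related works

Saad and Solla (1995) computed the height and instability of the plateau for white inputs. Biehl et al. (1996) related its length to the logarithm of the initial asymmetry. Fukumizu and Amari (2000) described the curvature associated with splitting a unit, and Şimşek et al. (2023) studied erf units that average several teacher units.

The closest work is Worschech and Rosenow (2024). They linearize the equations of Yoshida and Okada at the plateau, for small learning rate and a finite number of power-law eigenvalues. They then insert the escape time into the heuristic formula of Biehl et al. Our Corollary 1 is a rigorous version of this kind of prediction. Our main interest is the regime in which it fails.

Equations resolved by eigenvalue appear in Goldt et al. (2020), and Collins-Woodfin et al. (2023) justify such equations for covariances of bounded norm. Braun et al. (2025) analyze phase retrieval for exponents $\alpha>1$, using a Volterra equation and a characteristic equation analogous to (8) below. They obtain escape in time $O(\log N)$, with the small eigenvalues governing the later convergence. Li et al. (2026) prove a logarithmic escape time for two ReLU neurons. To our knowledge, the sublogarithmic laws below and their dependence on the bottom of the spectrum are new. Our proofs also use the standard invariant-cone method for unstable equilibria.

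## 2 Formulation

### 2.1 Student-teacher model

Fix $K\ge2$ and $g(y)=\operatorname{erf}(y/\sqrt2)$. The input is $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$, with $\Sigma$ positive definite. Put $\mu_e=N^{-1}\operatorname{tr}\Sigma^e$ and keep $\mu_1=\mu$ fixed. The student, teacher and generalization error are
$$
f=\sum_{i=1}^K g(J_i\cdot\xi),\qquad f_B=\sum_{n=1}^K g(B_n\cdot\xi),\qquad L=\tfrac12\mathbb E(f-f_B)^2 .
$$
We assume
$$
B_n^{\top}\Sigma^eB_{n'}=\mu_e\delta_{nn'}\qquad(e=0,1,2,\dots).
$$
These are the mean values of the order constants $T^{(e)}$ for the random teacher of Yoshida and Okada. Such a teacher exists whenever every eigenvalue has multiplicity at least $K$.

The student follows $\dot J_i=-\nabla_{J_i}L$. The resulting order parameter equations are those of Yoshida and Okada without the terms quadratic in the learning rate. The initial weights are independent, with
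$$
J_i(0)\sim\mathcal N(0,\sigma^2I/N),\qquad \sigma=N^{-\kappa},\quad\kappa>2 .
$$

Set $w_i=\Sigma^{1/2}J_i$, $b_n=\Sigma^{1/2}B_n$ and $\hat w=w/\sqrt{1+|w|^2}$. For a standard Gaussian vector $z$, the formula of Saad and Solla reads
$$
\mathbb E\,g(w\cdot z)g(w'\cdot z)=\tfrac2\pi\arcsin(\hat w\cdot\hat w').\tag{1}
$$
The flow becomes $\dot w_i=-\Sigma\nabla_{w_i}L$.

### 2.2 Assumptions on the spectrum

Weight each eigenvalue by its share of the variance:
$$
\nu_N=\frac1{N\mu}\sum_{l=1}^N\lambda_l\delta_{\lambda_l},\qquad\langle\chi\rangle=\int\chi\,d\nu_N .
$$
Then $\langle\lambda\rangle=\mu_2/\mu$ and $b_n\cdot\chi(\Sigma)b_{n'}=\mu\langle\chi\rangle\delta_{nn'}$. We make two assumptions.

**(H1)** $\nu_N$ converges weakly to a probability measure $\nu$ on $(0,\infty)$, and $\langle\lambda\rangle\to\int\lambda\,d\nu\in(0,\infty]$.

**(H2)** There are $C_0,\Lambda_1$ such that $\Lambda\,\nu_N((\Lambda,\infty))\le C_0\langle\lambda1_{\lambda\le\Lambda}\rangle$ for all $N$ and all $\Lambda\ge\Lambda_1$.

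We speak of the *finite case* if $\int\lambda\,d\nu<\infty$, and of the *infinite case* otherwise. Condition (H2) is automatic in the finite case. In the infinite case it excludes very lacunary tails.

Below, $c$ and $C$ denote positive constants independent of $N$ and of time.

### 2.3 Plateau height and length

Let $\bar b=K^{-1}\sum_n\hat b_n$, and define
$$
q=|\bar b|^2=\frac{\mu}{K(1+\mu)},\qquad A_*=\frac{2K}\pi\sqrt{\frac{1-q}{1+q}},\qquad\beta=\frac{q^2}{1-q^2}A_*,
$$
$$
L_*=\frac K\pi\bigl(\arcsin Kq-K\arcsin q\bigr).
$$
If all $w_i$ equal one vector $m$, then (1) gives
$$
L-L_*=\frac{K^2}\pi\Bigl[\arcsin|\hat m|^2-2\arcsin(\hat m\cdot\bar b)+\arcsin|\bar b|^2\Bigr]\ge\frac{K^2}\pi|\hat m-\bar b|^2 .\tag{2}
$$
The inequality holds because $\arcsin$ has nonnegative Taylor coefficients. Thus $L_*$ is the lowest loss available to identical units, and it is the height of the plateau. We measure the plateau length by
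$$
T_\delta=\inf\{t:L(t)\le L_*-\delta\}.
$$
We write $T\sim t_N$ if, for every $\varepsilon>0$ and every sufficiently small fixed $\delta>0$, the probability that $|T_\delta/t_N-1|\le\varepsilon$ tends to one. The notations $T\asymp t_N$ and $T=o(t_N)$ are understood in the same way.

## 3 Derivation of the dynamics on the plateau

### 3.1 The symmetric trajectory

Let $w^s=(m,\dots,m)$ be the solution started at zero. By symmetry, $m=r(\Sigma,t)\sum_nb_n$ for a scalar profile $r_\lambda(t)$. Its order parameters are $Q=|m|^2=K\mu\langle r^2\rangle$ and $R=m\cdot b_n=\mu\langle r\rangle$. Define
$$
\sin\psi=|\hat m|^2,\qquad\sin\varphi=\hat m\cdot\bar b,\qquad a=\frac{2K}\pi\,\frac{\tan\varphi-\tan\psi}{1+Q}.\tag{3}
$$
Differentiating (1) gives
$$
\nabla_{w_i}L(w^s)=\frac{2K}{\pi\sqrt{1+Q}}\Bigl(\frac{\hat m}{\cos\psi}-\frac{\bar b}{\cos\varphi}\Bigr)+am .\tag{4}
$$
The inner product of (4) with $m$ equals $-a$. Consequently
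$$
\dot r_\lambda=A\lambda(k-r_\lambda),\qquad a=K\mu A\langle r(k-r)\rangle,\tag{5}
$$
where
$$
A_0=\frac{2K}{\pi\sqrt{1+2Q}},\quad A=A_0+a,\quad k=\frac{A_0}Ak_0(\varphi,\psi),\quad k_0(\varphi,\psi)=\frac{\sqrt{1+\sin\psi}}{K\sqrt{1+\mu}\,\cos\varphi}.
$$

The number $a(t)$ is the curvature of the loss when the units separate in a direction orthogonal to $m$ and to the teacher. If it were negative, large eigenvalues could separate the units almost instantly. This never happens.

**Proposition 1.** *For every spectrum, $a(t)>0$ for all $t>0$.*

**Proof.** By (2), $\vartheta=2\varphi-\psi$ is nondecreasing and at most $\arcsin q$. Since $k_0$ increases in both arguments, $\bar k=k_0(\vartheta,\vartheta)$ is nondecreasing.

For small $t>0$ we have $a>0$, because $R$ is of order $t$ and $Q$ of order $t^2$. Suppose that $t$ is the first positive zero of $a$. At earlier times $t'$ we have $0\le\psi\le\varphi\le\vartheta$, so
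$$
0<k(t')\le\bar k(t')\le\bar k(t)=k(t).
$$
By (5), $r_\lambda(t)$ is a weighted sum of past values of $k$, with total weight strictly between zero and one. Hence $0<r_\lambda(t)<k(t)$. The second identity in (5) then gives $a(t)>0$, a contradiction. ∎

### 3.2 Growth rate of specialization

Consider perturbations $x_i=c_i\,\chi(\Sigma)(b_1-b_2)$ with $\sum_ic_i=0$. The flow linearized about $w^s$ preserves this form. Differentiating (1) twice gives
$$
\dot\chi_\lambda=\lambda\bigl(\beta(t)\langle\chi\rangle-a(t)\chi_\lambda\bigr),\tag{6}
$$
$$
\beta(t)=\frac{2\mu\,\arcsin''(\sin\varphi)}{\pi(1+Q)(1+\mu)}\ge0 .\tag{7}
$$
At the plateau, $a=0$ and $\beta(t)=\beta$.

For $0<a<b$, let $\Gamma(a,b)$ be the unique positive root of
$$
b\Bigl\langle\frac\lambda{\Gamma+a\lambda}\Bigr\rangle=1,\tag{8}
$$
and put $\Gamma=0$ if $a\ge b$. This is the growth rate of (6) with frozen coefficients. At $a=0$ it would be $b\mu_2/\mu$. For $a>0$, eigenvalues above $\Gamma/a$ contribute only about as much as an eigenvalue equal to $\Gamma/a$.

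Define
$$
\gamma(t)=\Gamma(a(t),\beta),\qquad I(t)=\int_1^t\gamma,\qquad T^*(y)=\inf\{t\ge1:I(t)\ge y\}.
$$
The initial asymmetry in a given direction has size $\sigma/\sqrt N$, so we set
$$
\ell_N=\log(\sqrt N/\sigma)=(\kappa+\tfrac12)\log N .
$$

**Theorem 1.** *In the model of Section 2.1, assume (H1) and (H2). For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$, with probability tending to one,*
$$
T^*\bigl((1-\varepsilon)\ell_N\bigr)\le T_\delta\le(1+\varepsilon)\,T^*\bigl((1+\varepsilon)\ell_N\bigr).
$$
*Up to the time on the left, $L(w(t))-L(w^s(t))\to0$ uniformly, in probability. Moreover, $L(w^s(t))\to L_*$ as $t\to\infty$, uniformly in $N$.*

The proof is in Supplementary Material A.1–A.5.

## 4 Analysis of the plateau length

Throughout this section the model is that of Section 2.1, and (H1) and (H2) hold.

### 4.1 Case of a finite second moment

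**Corollary 1.** *In the finite case, $T\sim\dfrac{\mu}{\beta\mu_2}\,\ell_N$.*

**Proof.** By A.1 and Lemma 1(i), $\gamma(t)\to\beta\int\lambda\,d\nu$ as $t,N\to\infty$. Apply Theorem 1. ∎

At fixed mean, therefore, only the second moment matters to leading order. This agrees with the trend observed by Yoshida and Okada. For $\Sigma=I$, $1/\beta$ is the escape time of Saad and Solla.

### 4.2 Case of an infinite second moment

**Corollary 2.** *In the infinite case, $T=o(\log N)$. In both cases there is $c>0$ such that, for every $\delta>0$, $T_\delta\ge c\log\log N$ with probability tending to one.*

**Proof.** In the infinite case, A.1 and Lemma 1(i) give $\gamma(t)\to\infty$ as $t,N\to\infty$. In both cases, A.1 and Lemma 1(ii) give $\gamma(t)\le Ca(t)^{-C}\le Ce^{Ct}$ for $t\ge1$. Apply Theorem 1. ∎

### 4.3 Case of power-law spectra

Let $N=KM^2$, $0\le\alpha<1$ and $p\ge0$. Take the eigenvalues
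$$
\lambda_{jl}\propto j^{\,p}\,l^{-\alpha}\qquad(1\le j,l\le M),\tag{9}
$$
each with multiplicity $K$, normalized to have mean $\mu$.

For $p=0$ this is a pure power law. Passing to $p>0$ splits each eigenvalue into $M$ values with the same mean. This is a mean-preserving spread, and it multiplies $\mu_2$ by $(1+p)^2/(1+2p)+o(1)$.

For $p=0$ and $\alpha\ge1/2$, the limit measure is $\nu((y,\infty))=(\lambda_0/y)^{1/\alpha-1}$ for $y\ge\lambda_0=(1-\alpha)\mu$. Let $\omega=A_*\omega_0$, where $\omega_0\in(0,\lambda_0)$ is the unique solution of
$$
\frac{2q}{1+q}\int\frac\lambda{\lambda-\omega_0}\,d\nu=1 .\tag{10}
$$
A solution exists because the integral increases from $1$ to $\infty$.

**Theorem 2.** *The spectra (9) satisfy (H1) and (H2). In the model of Section 2.1, their plateau lengths are as follows.*

| | $p=0$ | $p>0$ |
|---|---|---|
| $\alpha<\frac12$ | $T\sim\dfrac{1-2\alpha}{(1-\alpha)^2}\dfrac{\ell_N}{\beta\mu}$ | $T\sim\dfrac{1+2p}{(1+p)^2}\dfrac{1-2\alpha}{(1-\alpha)^2}\dfrac{\ell_N}{\beta\mu}$ |
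| $\alpha=\frac12$ | $T\sim2\sqrt{\dfrac{\ell_N}{\beta\mu\omega}}$ | $T\asymp\dfrac{\log N}{\log\log N}$ |
| $\frac12<\alpha<1$ | $T\sim\dfrac{1-\alpha}{(2\alpha-1)\omega}\log\log N$ | $T\asymp(\log N)^{\frac{p(1-\alpha)}{p\alpha+2\alpha-1}}$ |

The proof is in A.6.

For example, passing from $p=0$ to $p=1$ increases $\mu_2$ by a third. If $\alpha<1/2$, this shortens the plateau by a quarter. If $\alpha=2/3$, it lengthens the plateau from order $\log\log N$ to order $(\log N)^{1/3}$.

The reason is that the spread creates eigenvalues near zero. These change the decay of $a(t)$ from exponential to polynomial, so the large eigenvalues stay damped for much longer.

## 5 Conclusion

In the setting studied here, the rule that dispersion shortens the plateau is exact while the limiting second moment is finite. Beyond that threshold, both ends of the spectrum matter. The top determines how fast the units can specialize at a given damping, and the bottom determines how fast the damping fades. The plateau can shrink to order $\log\log N$, but no further.

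We have treated gradient flow from small weights and an exactly symmetric teacher, and followed the loss until it falls a fixed amount below $L_*$. We make no claim about later convergence or about a fixed positive learning rate. The proof of Proposition 1 uses the monotonicity of the loss, which gradient noise can destroy.

## References

- M. Biehl, P. Riegler and C. Wöhler (1996). Transient dynamics of on-line learning in two-layered neural networks. *J. Phys. A* 29, 4769.
- G. Braun, B. Loureiro, H. Q. Minh and M. Imaizumi (2025). Fast escape, slow convergence: learning dynamics of phase retrieval under power-law data. arXiv:2511.18661.
- E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi (2023). Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977.
- K. Fukumizu and S. Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 317.
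- S. Goldt, M. Mézard, F. Krzakala and L. Zdeborová (2020). Modeling the influence of data structure on learning in neural networks: the hidden manifold model. *Phys. Rev. X* 10, 041044.
- B. Li, M. Li, D. Wu and T. Wang (2026). Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.
- D. Saad and S. A. Solla (1995). On-line learning in soft committee machines. *Phys. Rev. E* 52, 4225.
- B. Şimşek, A. Bendjeddou, W. Gerstner and J. Brea (2023). Should under-parameterized student networks copy or average teacher weights? *NeurIPS*.
- R. Worschech and B. Rosenow (2024). Analyzing neural scaling laws in two-layer networks with power-law data spectra. arXiv:2410.09005.
- Y. Yoshida and M. Okada (2019). Data-dependence of plateau phenomenon in learning with neural network: statistical mechanical analysis. *NeurIPS*; arXiv:2001.03371.

---

# Supplementary Material

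We write $|x|$ for the Euclidean norm and $\|x\|=|\Sigma^{-1/2}x|$ for the norm of the original weights. For arrays $x=(x_1,\dots,x_K)$, squared norms and inner products are summed over the entries, and matrices act entrywise. An array is *centered* if $\sum_ix_i=0$.

Let $P$ be the Euclidean projection onto $\mathcal U=\operatorname{span}\{b_n-b_{n'}\}$. Then $Pm=0$ and $P\chi(\Sigma)P=\langle\chi\rangle P$. We also put
$$
\mathcal N(x)^2=a(t)|x|^2+\|x\|^2 .
$$
By (1), $L$ is a smooth function of the inner products $w_i\cdot w_j$ and $w_i\cdot b_n$. Its derivatives on Euclidean bounded sets are therefore bounded independently of $N$.

## A.1 Properties of the spectral averages

Enlarge $\Lambda_1\ge1$ so that $\nu_N([1/\Lambda_1,\Lambda_1])\ge1/2$ for all $N$. Set
$$
\tau(\Lambda)=\langle\min(\lambda/\Lambda,1)\rangle,\qquad\Phi(\theta)=\Bigl\langle\frac\lambda{1+\theta\lambda}\Bigr\rangle .
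$$
Condition (H2) says that $\langle\lambda1_{\lambda\le\Lambda}\rangle\ge c\Lambda\tau(\Lambda)$ for $\Lambda\ge\Lambda_1$. We have $\tau'(\Lambda)=-\Lambda^{-2}\langle\lambda1_{\lambda\le\Lambda}\rangle$ almost everywhere, and $\Phi(\theta)\le\tau(1/\theta)/\theta$. It follows that
$$
\tau(y\Lambda)\le y^{-c}\tau(\Lambda)\qquad(y\ge1,\ \Lambda\ge\Lambda_1),\tag{11}
$$
$$
(\theta\Phi)'=\Bigl\langle\frac\lambda{(1+\theta\lambda)^2}\Bigr\rangle\ge c\,\Phi(\theta)\qquad(\theta\le1/\Lambda_1).\tag{12}
$$

With $\theta=a/\Gamma$, equation (8) becomes $\theta\Phi(\theta)=a/b$, or equivalently $\Gamma=b\Phi(\theta)$. For $b$ near $\beta$ and $a$ small, we obtain the following facts.

- By (12), $\log\theta$ and $\log\Gamma$ are Lipschitz functions of $(\log a,\log b)$, uniformly in $N$.
- We have $c\le\Gamma\le Ca^{-C}$. The upper bound extends to all bounded $a$, since $\Gamma$ decreases in $a$.
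- By (H1), $\Gamma\to b\int\lambda\,d\nu$ as $a\to0$ and $N\to\infty$.

Equation (8) also reads $P(a+\Gamma\Sigma^{-1})^{-1}P=P/b$. By Cauchy–Schwarz,
$$
b|Px|^2-a|x|^2\le\Gamma(a,b)\|x\|^2 .\tag{13}
$$

Finally, let $\mathcal B(x)=|m\cdot x|+\sum_n|b_n\cdot x|$. The profile $r$ is bounded, by the proof of Proposition 1. Splitting the spectrum at any $\Lambda>0$ therefore gives
$$
|Px|+\mathcal B(x)\le C\sqrt{\tau(\Lambda)}\,\bigl(|x|+\sqrt\Lambda\,\|x\|\bigr).\tag{14}
$$

## A.2 Properties of the symmetric trajectory

Proposition 1 gives $0\le\psi\le\varphi\le\vartheta\le\arcsin q$. Hence $A\asymp1$, $k\asymp1$, $a\asymp\varphi-\psi$, and
$$
0\le r_\lambda\le\bar k\le r_*:=\frac1{K\sqrt{(1+\mu)(1-q)}} .
$$
We use the clock $s=\int_0^tA\asymp t$, in which $r_\lambda\asymp1-e^{-\lambda s}$. Put $\Delta=\hat m-\bar b$.

**Lemma 1.**

(i) *As $t\to\infty$, the quantities $|\Delta|$, $a$, $|\nabla L(w^s)|$ and $L(w^s)-L_*$ tend to zero uniformly in $N$.*

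(ii) *We have $a\ge c\langle(1-e^{-\lambda s})e^{-\lambda s}\rangle$. In particular, $a\ge ce^{-Ct}$ for $t\ge1$. On any fixed interval $(0,t_0]$, we have $Q+R\le C\tau(1/t)\le C(t_0)\,a$.*

(iii) *For $t\ge C$ and every $x\in\mathbb R^N$,*
$$
|\dot a|+|\dot m\cdot m|+|\dot m\cdot b_n|\le Ca,\qquad|\dot m\cdot x|+|\Delta\cdot x|\le C\sqrt a\,\mathcal N(x).
$$

**Proof.** (i) The loss decreases at a rate comparable to $\langle\lambda(k-r)^2\rangle$. This quantity is therefore at most $C/t$ at some time in $[0,t]$. At that time, tightness of $\nu_N$ near zero gives $\langle(k-r)^2\rangle=o(1)$.

Thus $\hat m=y\bar b+o(1)$ for some $y\ge c$, and $a=o(1)$ by (5). By (3), $y^2-y=o(1)$, so $y=1+o(1)$. The loss at that time is $L_*+o(1)$. Its monotonicity, together with (2)–(4), proves (i).

(ii) We have $\bar k-k=(\bar k-k_0(\varphi,\psi))+k_0(\varphi,\psi)\,a/A$, and the first term lies in $[0,Ca]$. Set $G_\lambda=\bar k-r_\lambda\ge0$. Using (5), we get
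$$
\bar k-k\asymp a,\qquad\langle rG\rangle=\frac a{K\mu A}+(\bar k-k)\langle r\rangle\asymp a .\tag{15}
$$
With the convention $k=0$ at negative times,
$$
G_\lambda(s)=\int_0^\infty\lambda e^{-\lambda u}\bigl[\bar k(s)-k(s-u)\bigr]du .\tag{16}
$$
The integrand is nonnegative. Keeping only $u>s$ gives $G_\lambda\ge ce^{-\lambda s}$, which proves the first bound. Restricting the average to $[1/\Lambda_1,\Lambda_1]$ proves the second.

For $t\le t_0$, restrict it instead to $\lambda\le\Lambda=\Lambda_1\max(1,t_0)/t$. Then (H2) gives $a\ge ct\langle\lambda1_{\lambda\le\Lambda}\rangle\ge c\tau(1/t)$, with constants depending on $t_0$. The bound on $Q+R$ follows from $r_\lambda\le C\min(\lambda t,1)$.

(iii) For $s\ge1$, (15) implies
$$
\langle\min(\lambda,1)|k-r|\rangle\le Ca(s).\tag{17}
$$
Keep only $u\le1$ and $\lambda\in[1/\Lambda_1,\Lambda_1]$ in (16). Since $\bar k$ is nondecreasing, (15) gives
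$$
a(s)\ge c\int_{s-1}^sa .\tag{18}
$$

Let $v_\lambda=dr_\lambda/ds$ and $V=\langle|v|\rangle$, and let primes denote $d/ds$. Both $k$ and $a$ are smooth functions of $\langle r\rangle$ and $\langle r^2\rangle$, so $|k'|+|a'|\le C_1V$. For $s_0\ge1$,
$$
v_\lambda(s_0+u)=\lambda e^{-\lambda u}(k-r_\lambda)(s_0)+\int_0^u\lambda e^{-\lambda(u-u')}k'(s_0+u')\,du' .\tag{19}
$$
Thus $W(u)=V(s_0+u)$ satisfies $W\le W_0+\mathcal K*W$, where
$$
W_0(u)=\langle\lambda e^{-\lambda u}|k-r|(s_0)\rangle,\qquad\mathcal K(u)=C_1\langle\lambda e^{-\lambda u}\rangle .
$$
Both functions decrease, and $\int_0^1W_0\le Ca(s_0)$ by (17).

By tightness, choose $h\le1$ independent of $N$ with $\int_0^h\mathcal K\le1/4$. Integration gives $\int_0^hW\le Ca(s_0)$. Splitting the convolution at $u/2$ gives, for $u\le h$,
$$
uW(u)\le\int_0^hW_0+\tfrac12\int_0^hW+\tfrac12\sup_{u'\le h}u'W(u').
$$
Hence $uW(u)\le Ca(s_0)$. Average this over $s_0\in[s-h,s-h/2]$ and use (18). We obtain $V(s)\le Ca(s)$ for $s\ge2$, which proves the first assertion of (iii).

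For $s\ge3$, (19) now gives $v_\lambda(s)=\lambda e^{-\lambda}(k-r_\lambda)(s-1)+O(a(s))$. By (17),
$$
\langle\lambda^3e^{-2\lambda}(k-r)^2(s-1)\rangle\le Ca(s).
$$
Therefore $|\dot m\cdot x|\le C(\sqrt a\|x\|+a|x|)$.

Finally, (4) shows that $\Delta$ is a bounded multiple of $\nabla_{w_i}L(w^s)$ plus a vector of Euclidean norm $O(a)$. Also $|\Sigma^{1/2}\nabla_{w_i}L(w^s)|^2\le C\langle\lambda(k-r)^2\rangle\le CV\le Ca$. This gives the bound on $\Delta\cdot x$. ∎

## A.3 Expansion of the loss around the symmetric trajectory

Write $w=w^s+x$ and $x=\bar x+d$, where $\bar x$ has identical entries and $d$ is centered. Define
$$
Y=|Pd|,\qquad\zeta=|\bar x|+|d|^2,\qquad E(t,x)=L(w^s)+\nabla L(w^s)\cdot x-L(w^s+x).
$$
The exact equation for $x$ is $\dot x=\Sigma\nabla E$. In particular,
$$
\dot E=\|\dot x\|^2+\partial_tE,\qquad\nabla E\cdot y\le\|\dot x\|\,\|y\|\quad\text{for every }y.
$$
From now on, $o(1)$ denotes a quantity that is uniformly small when $t$ and $N$ are large and $|x|$ is small.

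**Lemma 2.**

(a) *Both $2E$ and $\nabla E\cdot(2\bar x+d)$ are at most*
$$
\beta Y^2-a|x|^2-c\zeta^2+o\bigl(Y^2+\mathcal N(x)^2\bigr).
$$

(b) *For every centered array $y$,*
$$
\nabla E\cdot y=\beta Pd\cdot Py-a\,d\cdot y+o\bigl((Y+\zeta)|Py|+\mathcal N(x)\mathcal N(y)\bigr)+O\bigl(|x|(Y+\zeta)|y|\bigr).
$$

(c) *For large $t$ and small $|x|$, we have $|\nabla E\cdot x|\le C(Y^2+\zeta^2+\mathcal N(x)^2)$ and $|\partial_tE|\le C\mathcal N(x)^2$.*

**Proof.** Let $f^s$ be the output at $w^s$, and put $U(w)=\mathbb E[(f^s-f_B)g(w\cdot z)]$ for $w\in\mathbb R^N$. Then
$$
-E=\tfrac12\mathbb E(f-f^s)^2+\sum_i\bigl[U(m+x_i)-U(m)-\nabla U(m)\cdot x_i\bigr].\tag{20}
$$
Set $u_n=\hat b_n-\bar b$, so that $\sum_nu_n=0$ and $\sum_nu_nu_n^\top=KqP$. By (1), $U=U_1+U_2$ with
$$
U_1=\frac{2K}\pi\bigl[\arcsin(\hat w\cdot\hat m)-\arcsin(\hat w\cdot\bar b)\bigr],
$$
$$
U_2=\frac2\pi\sum_n\bigl[\arcsin(\hat w\cdot\bar b)-\arcsin(\hat w\cdot\bar b+\hat w\cdot u_n)\bigr].
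$$
In the next two steps, $x$ and $y$ are single vectors.

*The term $U_1$.* Write $U_1(w)=(w\cdot\Delta)\Theta(w)$, where $\Theta$ is a smooth function of $(|w|^2,w\cdot\hat m,w\cdot\bar b)$. By (3), $m\cdot\Delta=O(a)$ and $2(m\cdot\Delta)\partial_1\Theta(m)=a$. The difference $[\nabla U_1(m+x)-\nabla U_1(m)]\cdot y$ is the sum of three terms:
$$
(\Delta\cdot y)\,O(\mathcal B(x)+|x|^2),\qquad(\Delta\cdot x)\,O(\mathcal B(y)+|x||y|),
$$
$$
a\,x\cdot y+O\bigl(a(\mathcal B(x)+|x|^2)(\mathcal B(y)+|x||y|)\bigr).
$$
Since $a\to0$, (14) gives $\sqrt a\,\mathcal B(y)=o(\mathcal N(y))$ for every $y$. Lemma 1(iii) therefore yields
$$
[\nabla U_1(m+x)-\nabla U_1(m)]\cdot y=a\,x\cdot y+o(\mathcal N(x)\mathcal N(y)).\tag{21}
$$

*The term $U_2$.* The terms linear in $u_n$ cancel. Hence $U_2(w)=-\sum_n(w\cdot u_n)^2\Theta_n(w)$, with $\Theta_n$ smooth and $2Kq\,\Theta_n(m+x)=\beta+o(1)$. Since $m\cdot u_n=0$,
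$$
\nabla U_2(m+x)\cdot y=-\beta Px\cdot Py+o(|Px||Py|)+O(|Px|^2|y|).\tag{22}
$$

*The square term.* Return to arrays, and put $h=m\cdot z$. As $g''(h)=-hg'(h)$, Taylor's formula gives $f-f^s=F+O(|x|\zeta)$ in $L^2$, where
$$
F=g'(h)\Bigl[\sum_i\bar x_i\cdot z-\frac h2\sum_i(d_i\cdot z)^2\Bigr],\qquad\mathbb EF^2\le C\zeta^2 .
$$
Likewise, the derivative of $f$ is $2F+O(|x|\zeta)$ in the direction $2\bar x+d$. It is $O(\zeta)$ in the direction $x$, and $O(|x||y|)$ in a centered direction $y$.

Let $F_0$ be $F$ with $x$ replaced by $(1-P)x$. Its bracket is a polynomial of degree at most three in at most $K+2$ orthonormal coordinates. The weight $g'(h)^2$ turns the law of $z$ into a multiple, bounded below, of a Gaussian law with covariance between $cI$ and $I$. By homogeneity and compactness, the cubic part of the bracket has coefficient norm at least $c|m||(1-P)d|^2$. Equivalence of norms on these polynomials now gives
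$$
(\mathbb EF_0^2)^{1/2}\ge c\bigl(|(1-P)\bar x|+|(1-P)d|^2\bigr).
$$

Moreover, $F=F_0+g'(h)\sum_iP\bar x_i\cdot z+O(|x|Y)$. The first two terms are orthogonal, and the second has mean square $A_0|P\bar x|^2$. Since $q<1/2$, we have $A_0\to A_*>\beta$. Thus
$$
\mathbb EF^2-\beta|P\bar x|^2\ge c\zeta^2-o(Y^2).\tag{23}
$$

Insert these expansions in (20), integrating (21) and (22) along the segment from $0$ to $x$ in the case of $E$. Up to errors $o(Y^2+\zeta^2+\mathcal N(x)^2)$,
$$
2E=\beta Y^2-a|x|^2-(\mathbb EF^2-\beta|P\bar x|^2),
$$
$$
\nabla E\cdot(2\bar x+d)=\beta Y^2-a(2|\bar x|^2+|d|^2)-2(\mathbb EF^2-\beta|P\bar x|^2).
$$
With (23), this proves (a). The same expansions give (b) and the first part of (c).

For the last part, we have
$$
\partial_tE=-\int_0^1(1-u)\nabla^3L(w^s+ux)[x,x,\dot w^s]\,du .
$$
Since $L$ depends only on inner products, this is at most
$$
C|x|^2\Bigl(|\dot m\cdot m|+\sum_n|\dot m\cdot b_n|\Bigr)+C|x|\sum_i|\dot m\cdot x_i|
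$$
in absolute value. Lemma 1(iii) bounds it by $C\mathcal N(x)^2$. ∎

## A.4 Amplification of the initial condition

Fix a small $\rho>0$ with $6\rho<\kappa-2$, and then an auxiliary $\varepsilon>0$ much smaller than $\rho$. Choose $t_0$ large and $\delta_1$ small, depending on $\varepsilon$. They are chosen so that the $o(1)$ terms below are as small as needed when $t\ge t_0$, $|x|\le\delta_1$ and $N$ is large. Constants depending on these choices carry the subscript $\varepsilon$.

Let $t_1=T^*((\frac12+\rho)\log N)$. Since $c\le\gamma(t)\le Ce^{Ct}$ for large $t$, we have $t_1\to\infty$ and $t_1\le C\log N$. In the infinite case, $t_1=o(\log N)$.

**Lemma 3.** *With probability tending to one,*
$$
\|x(t_0)\|\le C_\varepsilon\sigma,\qquad\sup_{t\le t_1}\|x(t)\|\le2\sigma N^{2\rho},\qquad\|x(t_1)\|\ge\sigma N^{\rho/2}.
$$

**Proof.** Let $S(t,t')$ be the propagator of $\dot x=-\mathcal H(t)x$, where $\mathcal H=\Sigma\nabla^2L(w^s)$. The operator $\mathcal H$ is self-adjoint for $\|\cdot\|$, and operator norms refer to this norm.

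*Upper bound on $S$.* For $t\ge t_0$, apply Lemma 2(a) to $ux$ and let $u\to0$. Together with (13) and the Lipschitz property of $\log\Gamma$, this gives $-\mathcal H\le(1+\varepsilon)\gamma$.

For $t\le t_0$, (20) gives $\nabla^2L[x,x]\ge\sum_i\nabla^2U(m)[x_i,x_i]$. The form $\nabla^2U(m)[y,y]$ equals $a|y|^2$ plus a quadratic form in $m\cdot y$ and the $b_n\cdot y$, with bounded coefficients. The coefficients not involving $m\cdot y$ are $O(R)$, because $\arcsin''(0)=0$. By Lemma 1(ii),
$$
\nabla^2U(m)[y,y]\ge a|y|^2-C_\varepsilon\sqrt a\,|y|\mathcal B(y)\ge\tfrac a2|y|^2-C_\varepsilon\mathcal B(y)^2 .
$$
Use (14) with $\Lambda$ a large constant multiple of $1/t$. By (11) and Lemma 1(ii), the resulting multiple of $|y|^2$ is absorbed by $\frac a2|y|^2$. What remains is $-\mathcal H\le C_\varepsilon\tau(1/t)/t\le C_\varepsilon t^{c-1}$, which is integrable.

Let $\bar\gamma(t)$ denote these upper bounds on $-\mathcal H$, and put $\bar I(t)=\int_0^t\bar\gamma$. For $t'\le t\le t_1$,
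$$
\|S(t,t')\|\le e^{\bar I(t)}\le N^{1/2+3\rho/2}.\tag{24}
$$

Since $a\ge0$, the Hessian is nonnegative on arrays whose entries are orthogonal to $m$ and to all $b_n$. The negative part of $\mathcal H$ therefore has rank at most $K(K+1)$. Only this part can increase the norm of $x^{\rm lin}(t)=S(t,0)x(0)$, so
$$
\mathbb E\sup_{t\le t_1}\|x^{\rm lin}\|^2\le K\sigma^2+K(K+1)\frac{\sigma^2}N\int_0^{t_1}2\bar\gamma e^{2\bar I}\le C\sigma^2N^{3\rho}.\tag{25}
$$

*Lower bound on $S$.* Solve (6) with $\chi(0)=1$. Then $\chi_\lambda(t)\ge e^{-C\lambda t}$. For a positive function $\theta(t)$, put $Z=\langle\chi/(1+\theta\lambda)\rangle\le\langle\chi\rangle$. We have
$$
\dot Z=\beta(t)\Phi(\theta)\langle\chi\rangle-\frac a\theta(\langle\chi\rangle-Z)-\dot\theta\Bigl\langle\frac{\lambda\chi}{(1+\theta\lambda)^2}\Bigr\rangle .
$$
Whenever $\beta(t)\Phi(\theta)\ge a/\theta$, it follows that $\dot Z\ge(\beta(t)\Phi(\theta)-|\dot\theta|/\theta)Z$.

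In the finite case, take $\theta$ to be a small constant. In the infinite case, take $\theta=(1+\varepsilon)a/\gamma$. Then (12) gives $\theta\Phi(\theta)\ge(1+\varepsilon)^ca/\beta$, while Lemma 1(iii) gives $|\dot\theta|/\theta\le C=o(\gamma)$. Since $\beta(t)\to\beta$, in either case
$$
\dot Z\ge(1-2\varepsilon)\gamma Z\qquad(t\ge t_0).
$$

By Cauchy–Schwarz, $Z^2\le C\gamma\langle\chi^2/\lambda\rangle$, and $\langle\chi^2/\lambda\rangle$ is proportional to the squared norm of the perturbation. Also $\gamma(t_1)\le CI(t_1)$, because $|\dot\gamma|\le C\gamma$. Hence $\|S(t_1,0)\|\ge N^{1/2+2\rho/3}$.

The component of $x(0)$ along a top right singular vector of $S(t_1,0)$ is $\mathcal N(0,\sigma^2/N)$. Combining this with (25), with probability tending to one we have
$$
\|x^{\rm lin}(t_0)\|\le C_\varepsilon\sigma,\qquad\sup_{t\le t_1}\|x^{\rm lin}\|\le\sigma N^{2\rho},\qquad\|x^{\rm lin}(t_1)\|\ge2\sigma N^{\rho/2}.
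$$

*Nonlinear correction.* Since $\lambda_{\max}\le\mu N$, we have $\|\dot x+\mathcal Hx\|\le CN^{3/2}\|x\|^2$ for $|x|\le1$. As long as $\|x\|\le2\sigma N^{2\rho}$, Duhamel's formula and (24) give
$$
\|x-x^{\rm lin}\|\le C\sigma^2N^{2+6\rho}\log N=o(\sigma).
$$
A continuity argument completes the proof. ∎

## A.5 Proof of Theorem 1

We work on the event of Lemma 3. On $[0,t_1]$ we have $|x|\to0$ and $|x|^3/\|x\|^2\to0$ uniformly. Let $t_2$ be the first time at which $|x|=\delta_1$, and set
$$
t_-=T^*(\ell_N-2\rho\log N),\qquad t_+=T^*(\ell_N+3\rho\log N).
$$

For $t_1\le t\le t_2$, Lemma 1(i) gives
$$
E=L_*-L(w)+o_N(1),\tag{26}
$$
where $o_N(1)\to0$ as $N\to\infty$. The loss decreases, so $E\ge-o_N(1)$. Lemma 2(a) then yields
$$
|x|^4\le\zeta^2\le C(Y^2+\|x\|^2)+o_N(1).
$$
Applying (14) with a large $\Lambda$, we obtain the following comparison of norms.

**(★)** *For each $\delta'\in(0,\delta_1]$ there is $c'>0$ such that, for large $N$ and $t\in[t_1,t_2]$, $|x|\ge\delta'$ implies $\|x\|\ge c'$.*

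### A.5.1 Lower bound

Let $D=2\|\bar x\|^2+\|d\|^2$. By Lemma 2(a) and (13),
$$
\dot D=2\nabla E\cdot(2\bar x+d)\le2(1+\varepsilon)\gamma D\qquad(t_0\le t\le t_2).
$$
For $t_1\le t\le\min(t_-,t_2)$, it follows that
$$
\|x\|\le C\sigma N^{2\rho}N^{(1+\varepsilon)(\kappa-3\rho)}\to0 .
$$
By (★), $t_2>t_-$ and $|x|\to0$ uniformly on $[0,t_-]$. On this interval $L(w)-L(w^s)\to0$. Since $L(w^s)\ge L_*$, we get $T_\delta\ge t_-$ for every fixed $\delta>0$.

### A.5.2 Upper bound in the infinite case

Let $\mathcal E=E-\|x\|^2$. Consider a time in $[t_0,t_2]$ at which $\mathcal E\ge0$. Lemma 2(a) and (c) give
$$
a|x|^2\le(\beta+o(1))Y^2,\qquad\mathcal N(x)^2+\zeta^2+\mathcal E\le CY^2,\qquad\dot{\mathcal E}\ge\|\dot x\|^2-CY^2 .\tag{27}
$$
We bound $\|\dot x\|$ from below using two test vectors.

*First test vector.* Fix $\Lambda$, put $\bar\lambda=\langle\lambda1_{\lambda\le\Lambda}\rangle$, and take $y=\Sigma1_{\Sigma\le\Lambda}Pd$. Then $Py=\bar\lambda Pd$, $\|y\|^2=\bar\lambda Y^2$ and $|y|\le\Lambda Y$. Lemma 2(b) and (27) give $\nabla E\cdot y=(\beta\bar\lambda+o(1))Y^2$. Thus
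$$
\|\dot x\|^2\ge(\beta^2\bar\lambda-o(1))Y^2 .
$$
In the infinite case $\bar\lambda$ can be made arbitrarily large. We can therefore arrange that
$$
\dot{\mathcal E}\ge(1-\varepsilon/4)\|\dot x\|^2\ge\max(Y^2,\mathcal E/\varepsilon).\tag{28}
$$
In particular, once $\mathcal E$ is positive it increases until $t_2$.

*Second test vector.* Put $\theta=a/\gamma$. Let $\Pi$ be the $\|\cdot\|$-orthogonal projection onto centered arrays with entries in $\Sigma(1+\theta\Sigma)^{-1}\mathcal U$. By (8), the self-adjoint operator $\Sigma(\beta P-a)$ equals $\gamma$ on this space.

Split $Pd=P(1+\theta\Sigma)^{-1}d+P\theta\Sigma(1+\theta\Sigma)^{-1}d$. By (8) and (12),
$$
\Bigl\langle\frac\lambda{(1+\theta\lambda)^2}\Bigr\rangle\le\frac\gamma\beta,\qquad\Bigl\langle\Bigl(\frac{\theta\lambda}{1+\theta\lambda}\Bigr)^2\Bigr\rangle\le(1-c)\frac a\beta .
$$
Cauchy–Schwarz therefore gives, for every centered $d$,
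$$
\sqrt\beta\,|Pd|\le\sqrt\gamma\,\|\Pi d\|+\sqrt{(1-c)a}\,|d| .\tag{29}
$$

Take $y=\Pi d$ and $X=\|y\|$. Inequality (29) has three consequences.

- Combined with (27), it gives $Y^2\le C\gamma X^2$.
- Applied to $y$, which satisfies $\beta|Py|^2-a|y|^2=\gamma X^2$, it gives $|Py|^2+\mathcal N(y)^2\le C\gamma X^2$.
- It shows that $\beta|P\cdot|^2-a|\cdot|^2$ is nonpositive on centered arrays in $\ker\Pi$. Hence $2E\le(1+o(1))\gamma X^2$ by Lemma 2(a).

Lemma 2(b) now gives
$$
\nabla E\cdot y=\gamma X^2\bigl(1+o(1)+O(|x|/\sqrt a)\bigr).
$$
If $|x|^2\le c_\varepsilon a$, with $c_\varepsilon$ small enough, this implies $\|\dot x\|^2\ge2(1-\varepsilon/2)\gamma E$. If $|x|^2>c_\varepsilon a$, then (27) gives $Y^2\ge c'_\varepsilon a^2$. In both situations, (28) yields
$$
\dot{\mathcal E}\ge\min\{2(1-\varepsilon)\gamma\mathcal E,\ c'_\varepsilon a^2\}.\tag{30}
$$

*Entry into the cone.* On $[t_0,t_1]$ we have $\nabla E\cdot x=2E+O(|x|^3)$, so $\frac d{dt}\|x\|^2\le4\mathcal E+5\|x\|^2$. Since $t_1=o(\log N)$, Lemma 3 forces $\mathcal E\ge\sigma^2$ at some time in this interval. By (28), $\mathcal E(t_1)\ge\sigma^2$.

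*Exit.* Suppose that $t_2>t_+$. If the first alternative in (30) were the minimum throughout $[t_1,t_+]$, then
$$
\mathcal E(t_+)\ge\sigma^2N^{2(1-\varepsilon)(\kappa+2\rho)}\to\infty .
$$
This contradicts $\mathcal E\le CY^2\le C$. So at some time before $t_+$,
$$
\mathcal E\ge\frac{c'_\varepsilon a^2}{2\gamma}\ge e^{-Ct_+},
$$
where we used Lemma 1(ii) and took $N$ large. From then on, $\dot{\mathcal E}\ge\mathcal E/\varepsilon$ and the boundedness of $\mathcal E$ force $t_2\le(1+C\varepsilon)t_+$. This bound is also true if $t_2\le t_+$.

At time $t_2$, (★) gives $E\ge\|x\|^2\ge c'^2$. By (26), $L(w(t_2))\le L_*-c'^2/2$.

### A.5.3 Upper bound in the finite case

Put $\gamma_\infty=\beta\int\lambda\,d\nu$, so that $\gamma=\gamma_\infty+o(1)$. By (H1), we can fix $\Lambda$ with $\langle\lambda1_{\lambda>\Lambda}\rangle\le\varepsilon^2$ for large $N$. This choice precedes that of $t_0$ and $\delta_1$.

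Now let $\Pi$ be the $\|\cdot\|$-orthogonal projection onto centered arrays with entries in $\Sigma1_{\Sigma\le\Lambda}\mathcal U$, and put $X=\|\Pi x\|$. Then $P\Pi x=P1_{\Sigma\le\Lambda}d$. Consequently
$$
|Pd-P\Pi x|\le\varepsilon\|x\|,\qquad\beta|P\Pi x|^2=(\gamma_\infty+O(\varepsilon))X^2,\qquad X\le C|x| .
$$
Write $\mathcal D=a|x|^2+\zeta^2$. Lemma 2(b) with $y=\Pi x$, and Lemma 2(a), give
$$
\tfrac12\tfrac d{dt}X^2\ge\gamma_\infty X^2-C\varepsilon D-o(\mathcal D),\qquad\tfrac12\tfrac d{dt}(D-X^2)\le C\varepsilon D-c\mathcal D .\tag{31}
$$

In this case we take $\mathcal E=2X^2-D\le X^2$. Whenever $\mathcal E\ge0$, subtracting the inequalities in (31) gives
$$
\dot{\mathcal E}\ge2(1-C\varepsilon)\gamma X^2\ge2(1-C\varepsilon)\gamma\mathcal E .\tag{32}
$$
Since $D=2(D-X^2)+\mathcal E$ and $t_1\le C\log N$, the second inequality in (31) also gives
$$
D(t_1)\le C_\varepsilon N^{C\varepsilon}\Bigl(\sigma^2+\max_{[t_0,t_1]}\mathcal E_+\Bigr).
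$$
Lemma 3 and (32) imply $\mathcal E(t_1)\ge\sigma^2$. As $\mathcal E$ is bounded before $t_2$, (32) forces $t_2\le t_+$. By (★), $X(t_2)^2\ge D(t_2)/2\ge c'^2/2$.

It remains to show that the loss has dropped. By (32), $\int_{t_1}^{t_2}X^2\le CX(t_2)^2$. Hence
$$
X(t_2)^2-X(t_1)^2\le2\int_{t_1}^{t_2}X\|\dot x\|\le CX(t_2)\Bigl(\int_{t_1}^{t_2}\|\dot x\|^2\Bigr)^{1/2}.
$$
Since $X(t_1)\to0$, the last integral is bounded below by a positive constant. On the other hand, $\int_{t_1}^\infty\|\dot w^s\|^2\to0$ by Lemma 1(i). Therefore
$$
L(w(t_1))-L(w(t_2))=\int_{t_1}^{t_2}\|\dot w\|^2\ge c_\varepsilon ,
$$
while $L(w(t_1))\to L_*$.

In both cases we have proved $t_-\le T_\delta\le(1+C\varepsilon)t_+$ for all sufficiently small fixed $\delta$. Since $\rho$ and $\varepsilon$ can be arbitrarily small, the bounds of Theorem 1 follow. Its remaining assertions were proved in A.5.1 and Lemma 1(i). ∎

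## A.6 Proof of Theorem 2

The normalization in (9) gives
$$
\lambda_{jl}=(1+o_N(1))\,\mu(1+p)(1-\alpha)(j/M)^p(l/M)^{-\alpha}.
$$
Convergence of Riemann sums proves (H1). For $\alpha<1/2$,
$$
\frac{\mu_2}{\mu^2}\to\frac{(1+p)^2}{1+2p}\,\frac{(1-\alpha)^2}{1-2\alpha},
$$
and Corollary 1 gives the first row of the table. From now on let $\alpha\ge1/2$, which is the infinite case.

### A.6.1 The top of the spectrum

Under $\nu_N$, the indices $j$ and $l$ are independent. For $1\le y\le M$,
$$
\Pr(j\le y)\asymp(y/M)^{1+p},\qquad\Pr(l\le y)\asymp(y/M)^{1-\alpha}.
$$
It follows that $\nu_N((y,\infty))\le Cy^{1-1/\alpha}$ for all $y\ge1$, with a matching lower bound for $y\le cM^\alpha$.

For a large fixed $y$ and $y\le\Lambda\le\lambda_{\max}$, we get
$$
\langle\lambda1_{\lambda\le\Lambda}\rangle\ge(\Lambda/y)\,\nu_N((\Lambda/y,\Lambda])\ge c\Lambda^{2-1/\alpha}.
$$
This proves (H2), which is trivial for $\Lambda>\lambda_{\max}$.

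Only times $t=o(\log N)$ matter in the infinite case. At such times $t\ge1$, Lemma 1(ii) gives $a\ge N^{-o(1)}$. We use $\Phi(\theta)\asymp\int_0^{1/\theta}\nu_N((y,\infty))\,dy$ and $\theta\Phi(\theta)=a/\beta$. For large $t$ these give
$$
\gamma\asymp a^{-\frac{2\alpha-1}{1-\alpha}}\quad(\alpha>\tfrac12),\qquad\gamma\asymp\log(1/a)\quad(\alpha=\tfrac12).\tag{33}
$$
For $\alpha=1/2$ and $p=0$, write $\lambda_l=\lambda_{jl}$. Then
$$
\Phi(\theta)=(1+o(1))\frac\mu4\sum_{l\le M}\frac1{l(1+\theta\lambda_l)}=(1+o(1))\frac\mu2\log\frac1\theta ,
$$
and so
$$
\gamma=(1+o(1))\frac{\beta\mu}2\log\frac1a .\tag{34}
$$

### A.6.2 The bottom of the spectrum

Put $\tilde r=r_*-r\ge0$ and $\tilde k=r_*-k\ge0$. By (5),
$$
\frac{d\tilde r_\lambda}{ds}=\lambda(\tilde k-\tilde r_\lambda),\qquad a=K\mu A\langle r(\tilde r-\tilde k)\rangle .\tag{35}
$$
Lemma 1(i) shows that $\tilde k\to0$ uniformly in $N$. Since $k$ is smooth in $(\langle r\rangle,\langle r^2\rangle)$,
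$$
\tilde k=\varpi\langle\tilde r\rangle+O(\langle\tilde r^2\rangle),\qquad\varpi=\frac{2q}{1+q}<1 .\tag{36}
$$
To identify $\varpi$, consider constant profiles $r$. For these, $k-r=a/(K\mu Ar)$. At $r=r_*$, (3) gives
$$
r_*\frac{da}{dr}=-\frac{2K}\pi\,\frac{q(1-q)^2}{(1-q^2)^{3/2}},\qquad K\mu r_*^2=\frac q{1-q}.
$$
Hence $1-\varpi=(1-q)/(1+q)$.

**Case $p=0$.** The smallest eigenvalue tends to $\lambda_0>0$, so $\sup_\lambda\tilde r_\lambda\to0$. Thus $\tilde k=(\varpi+o(1))\langle\tilde r\rangle$, and $a\asymp\langle\tilde r\rangle$ for large $t$.

For $\omega'\in(0,\lambda_0)$, the profile $y_\lambda=e^{-\omega's}\lambda/(\lambda-\omega')$ solves
$$
\frac{dy_\lambda}{ds}=\lambda(\varpi'\langle y\rangle-y_\lambda),\qquad\varpi'=\Bigl\langle\frac\lambda{\lambda-\omega'}\Bigr\rangle^{-1}.
$$
This linear system preserves order. By (10), $\varpi'$ tends to a limit above $\varpi$ if $\omega'<\omega_0$, and below $\varpi$ if $\omega'>\omega_0$.

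At a large fixed time we have $c\le\tilde r_\lambda\le C$ for all $\lambda$. The lower bound follows from $\tilde r\ge G$, (15), (16) and Lemma 1(ii). Comparison from that time on, together with $s=(A_*+o(1))t$, gives
$$
\log(1/a)=(\omega+o(1))t .
$$
By (34) and (33), respectively,
$$
I(t)=(1+o(1))\frac{\beta\mu\omega}4t^2\quad(\alpha=\tfrac12),\qquad\log I(t)=(1+o(1))\frac{2\alpha-1}{1-\alpha}\,\omega t\quad(\alpha>\tfrac12).
$$
Theorem 1 gives the remaining entries of the column $p=0$.

**Case $p>0$.** Put $\varsigma=1+1/p$. We have $\nu_N((0,y])\le Cy^\varsigma$ for all $y$, with a matching lower bound for $CM^{-p}\le y\le1$. Lemma 1(ii) therefore gives $a\ge ct^{-\varsigma}$ for $1\le t\le\log N$.

For the reverse bound, let $H(s)=\sup_{s'\ge s}\tilde k(s')$. For fixed $u\in(0,1)$, (35) gives
$$
\tilde r_\lambda(s)\le r_*e^{-\lambda(1-u)s}+H(us).
$$
Choose $\varpi'\in(\varpi,1)$, and then $u$ so close to one that $\varpi'u^{-\varsigma}<1$. Since $H\to0$, (36) implies, for large $s$,
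$$
H(s)\le Cs^{-\varsigma}+\varpi'H(us).
$$
Iteration yields $H(s)\le Cs^{-\varsigma}$, and hence $a\le C\langle\tilde r\rangle\le Ct^{-\varsigma}$.

Thus $a\asymp t^{-1-1/p}$. By (33),
$$
I(t)\asymp t\log t\quad(\alpha=\tfrac12),\qquad I(t)\asymp t^{\frac{p\alpha+2\alpha-1}{p(1-\alpha)}}\quad(\alpha>\tfrac12).
$$
Theorem 1 gives the remaining entries of the column $p>0$. ∎
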